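# Noncrossing Partitions at Singular Points: An $n^n$ Theorem for All Kleinian Singularities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q,t$-Narayana polynomials, recently interpreted on noncrossing partitions by Cainelli, Luccioli, Iraci, D'Adderio and Paolini, come from the coinvariant ring of $n$ points in the plane. We show that noncrossing partitions of type B appear when the plane is replaced by a Kleinian singularity. For every nontrivial finite subgroup $\Gamma\subset SL_2(\mathbb C)$, the coinvariant ring of $n$ points on $\mathbb C^2/\Gamma$ is isomorphic to $\mathrm{sgn}\otimes(\mathbb C^n)^{\otimes n}$ as an $S_n$-module. This solves a problem raised by Guay, Hernandez and Loktev. For $\Gamma=\{\pm1\}$ we also compute the bigraded character, which yields $q,t$-Narayana polynomials of type B. We interpret these by closed-form statistics extending *skip*, and we prove their $q,t$-symmetry for all $n$ and $k$ by a direct involution.

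## 1 Introduction

Counting sequences often acquire a symmetric two-variable refinement when they turn out to be dimensions of bigraded spaces. The Narayana numbers are an example. They count noncrossing partitions by rank, and they are the dimensions of the $S_k\times S_{n-k}$-invariants in Haiman's ring of diagonal coinvariants.

Cainelli, Luccioli, Iraci, D'Adderio and Paolini [1] connected these two descriptions. They introduced the statistic skip on noncrossing partitions and found a partner giving the $q,t$-Narayana polynomials $N_{n,k}(q,t)$. For $k=3$ they also found a bijection exchanging skip with a partner.

Noncrossing partitions have a type B analogue. It is therefore natural to ask which ring those partitions describe, and whether skip explains its symmetry. We find that every Kleinian singularity provides such a ring. Our contributions are the following.

- We prove that the coinvariant ring of $n$ points on any Kleinian singularity, of type $A$, $D$ or $E$, has dimension $n^n$, and we determine its $S_n$-module structure (Theorem 4.1). This is the singular counterpart of Haiman's $(n+1)^{n-1}$ theorem.
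- For the quadric cone, we interpret the resulting $q,t$-Narayana polynomials on noncrossing partitions of type B. The same construction gives a closed-form partner of skip in type A, for all $k$ (Theorem 4.3).
- We construct an exchanging involution in type B for all $n$ and $k$, with no cancellation or iteration (Theorem 4.4).

We do not solve the exchanging problem of [1] in type A.

## 2 Related Work

**Coinvariants of singular varieties.** Haiman [2] determined the coinvariant ring of the plane, and Kuwabara [3] that of a nodal curve. Feigin and Loktev [4] related such rings to local Weyl modules. Guay, Hernandez and Loktev [5] posed the problem for $\mathbb C^2/\Gamma$ and gave lower bounds in some cases. For $\Gamma=\{\pm1\}$, the lower bound $n^n$ also follows from Gordon's theorem [6]. Our proof of that bound adapts the degeneration in [7]. The new content is the upper bound.

**Filtrations and schedules.** Our treatment of the cone is a two-sided analogue of the filtration of Carlsson and Oblomkov [8]. Its subquotients are defined by logarithmic derivations, as in [9]. The resulting product formula has the shape of Sergel's schedule formula for square paths [10]. We obtain the required relations from an interpolation lemma.

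**Procesi bundles.** For general $\Gamma$ we follow Haiman's strategy of combining a Koszul resolution with a vanishing theorem. Oblomkov [11] uses a Koszul complex of this kind for asymptotic Fuss–Catalan numbers of type B. We rely on the Procesi bundles of Bezrukavnikov–Kaledin [12] and Losev [13–15], and we prove a vanishing theorem for their tensor squares. Our treatment of exterior powers is modelled on Krug's result for Hilbert schemes of smooth surfaces [16].

**Exchanging bijections.** Hawkes [17] and Baek, Hwang, La and Yang [18] recently proved the $q,t$-Catalan symmetry bijectively, using the Garsia–Milne involution principle. Our involution concerns different polynomials, and it essentially reflects a lattice path.

## 3 Coinvariants and Noncrossing Partitions Setup

### 3.1 Coinvariant Rings

Let $X=\operatorname{Spec}A$ be a complex affine variety with a marked point $0$, whose ideal is $\mathfrak m$. We regard elements of $R=A^{\otimes n}$ as functions of $n$ points $p_1,\dots,p_n$, and we write $\mathrm{Sym}^nA=R^{S_n}$. Let $I\subset R$ be the ideal generated by the invariants that vanish at $(0,\dots,0)$. The *coinvariant ring* is
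$$DR_n(X)=R/I .$$
By Weyl's theorem, the power sums $\sum_i b(p_i)$ with $b\in\mathfrak m$ generate both the algebra $\mathrm{Sym}^nA$ and the ideal $I$. For the plane, [2] and [19] give
$$\operatorname{Hilb}DR_n(\mathbb C^2)^{S_k\times S_{n-k}}=N_{n+1,k+1}(q,t).\tag{1}$$

**Open Problem 3.1** ([5]). Determine the $S_n$-module $DR_n(\mathbb C^2/\Gamma)$ for nontrivial finite subgroups $\Gamma\subset SL_2(\mathbb C)$.

The quadric cone $X_0=\mathbb C^2/\{\pm1\}$ inherits the bigrading of the plane. By analogy with (1), we define
$$N^B_{n,k}(q,t)=\operatorname{Hilb}DR_n(X_0)^{S_k\times S_{n-k}} .$$

### 3.2 Noncrossing Partitions of Type B

A noncrossing partition of type B is a noncrossing partition of $2n$ points on a circle that is invariant under the half-turn [20]. Unrolling the circle gives a noncrossing partition $\pi$ of $\mathbb Z$ that is invariant under $i\mapsto i+n$.

An *arc* joins two consecutive elements of a block. The *rank* of $\pi$ is its number of arcs up to translation. Let $\mathsf{NC}^B(n,k)$ be the set of partitions of rank $k$.

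The left and right endpoints of the arcs form two $k$-subsets of $\mathbb Z/n$. Each pair of $k$-subsets occurs exactly once, since the arcs are recovered by matching parentheses. So $\pi$ is encoded by a word $w_1\cdots w_n$:

| | $i$ ends an arc | $i$ ends no arc |
|---|---|---|
| $i-1$ starts an arc | $w_i=\mathsf S$ | $w_i=\mathsf U$ |
| $i-1$ starts no arc | $w_i=\mathsf D$ | $w_i=\mathsf E$ |

We read $\mathsf U$ as an up step, $\mathsf D$ as a down step, and $\mathsf S,\mathsf E$ as level steps. This identifies $\mathsf{NC}^B(n,k)$ with the paths of length $n$ from height $0$ to height $0$ having $\#\mathsf D+\#\mathsf S=k$. If $\ell_i$ arcs pass strictly over $i$, the height after $i$ steps is $\ell_i-\ell_0$.

Some $\ell_i$ always vanishes, so the path is nonnegative exactly when $\ell_0=0$. In that case the arcs in $[0,n]$ form an ordinary noncrossing partition of $n+1$ points. This identifies the set $\mathsf{NC}(n+1,k+1)$ of [1] with the nonnegative paths.

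## 4 Results

### 4.1 The $n^n$ Theorem

**Theorem 4.1.** Let $\Gamma\subset SL_2(\mathbb C)$ be finite and nontrivial, and let $n\ge1$. Then
$$DR_n(\mathbb C^2/\Gamma)\cong \mathrm{sgn}\otimes(\mathbb C^n)^{\otimes n}$$
as ungraded $S_n$-modules, where $S_n$ permutes the tensor factors. In particular, the dimension is $n^n$.

The cone is treated in Appendix A, and all other cases in Appendix C.

It follows that the invariants of a Young subgroup $S_\mu$ have dimension $\prod_b\binom n{\mu_b}$. By [20], this is the number of chains of type B noncrossing partitions with rank jumps $\mu$.

The local Weyl module of $\mathfrak{sl}_r\otimes A$ with highest weight $n\omega_1$ is $((\mathbb C^r)^{\otimes n}\otimes DR_n(X))^{S_n}$ by [4]. This gives the following.

**Corollary 4.2.** At every Kleinian singular point, the local Weyl module of highest weight $n\omega_1$ is isomorphic to $\Lambda^n(\mathbb C^r\otimes\mathbb C^n)$ as an $\mathfrak{sl}_r$-module. Its dimension is $\binom{rn}{n}$.

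### 4.2 Statistics

For $\pi\in\mathsf{NC}^B(n,k)$, set
$$\mathrm{skip}^\pm(\pi)=\sum_{i=0}^{n-1}\max\bigl(0,\pm(\ell_i-\ell_0)\bigr).$$
On $\mathsf{NC}(n+1,k+1)$ we have $\mathrm{skip}^-=0$, and $\mathrm{skip}^+$ is the skip of [1].

Let $w^{(a)}$ be the subword formed by the steps that start at height $a$. We count its inversions with respect to the order
$$\mathsf U<\mathsf S<\mathsf E<\mathsf D\ \ (a>0),\qquad \mathsf S<\mathsf E<\mathsf U<\mathsf D\ \ (a=0),\qquad \mathsf D<\mathsf S<\mathsf E<\mathsf U\ \ (a<0).$$
For $a\neq0$, let $e_a$ be the number of steps in $w^{(a)}$ that move toward height $0$. The *tie* statistic is the following weighted count of pairs of steps tied in height:
$$\mathrm{tie}(\pi)=\sum_{a}\mathrm{inv}\bigl(w^{(a)}\bigr)+\sum_{a\ne0}e_a(e_a-1).$$

**Theorem 4.3.** For all $n\ge1$ and $0\le k\le n$,
$$N^B_{n,k}(q,t)=\sum_{\pi\in\mathsf{NC}^B(n,k)}q^{\,2\,\mathrm{skip}^+(\pi)+\mathrm{tie}(\pi)}\;t^{\,2\,\mathrm{skip}^-(\pi)+\mathrm{tie}(\pi)},$$
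$$N_{n+1,k+1}(q,t)=\sum_{\pi\in\mathsf{NC}(n+1,k+1)}q^{\mathrm{skip}(\pi)}\,t^{\mathrm{tie}(\pi)} .$$

For example, the words $\mathsf{SE},\mathsf{ES},\mathsf{UD},\mathsf{DU}$ give $N^B_{2,1}=1+qt+q^2+t^2$.

### 4.3 The Exchanging Bijection

A path is determined by its words $w^{(a)}$. Define $\psi(\pi)$ by two operations:

1. For each $a\ne0$, move $w^{(a)}$ to height $-a$ and swap $\mathsf U$ with $\mathsf D$.
2. In $w^{(0)}$, keep the level steps in place, reverse the subword of remaining letters, and swap $\mathsf U$ with $\mathsf D$.

**Theorem 4.4.** For all $n\ge1$ and $0\le k\le n$, the map $\psi$ is an involution of $\mathsf{NC}^B(n,k)$ that preserves tie and exchanges $\mathrm{skip}^+$ with $\mathrm{skip}^-$. It therefore exchanges the two statistics defining $N^B_{n,k}(q,t)$ in Theorem 4.3.

Theorems 4.3 and 4.4 are proved in Appendix B.

## 5 Conclusions and Future Directions

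The ungraded coinvariant module is the same for all Kleinian singularities, and it is governed by noncrossing partitions of type B.

Three questions remain. Our deformation argument forgets the grading, so it does not give the graded characters in types $D$ and $E$. We do not know whether having dimension $n^n$ for all $n$ characterizes Kleinian singularities among normal surface singularities. Finally, $\psi$ is simple because our filtration treats $q$ and $t$ alike. An explicit filtration with this property for the plane could give a direct exchanging bijection in type A.

## Appendix A. Interpolation and the Quadric Cone

### A.1 Interpolation

For any $X$, let $\mathcal V\subset R^n$ consist of the tuples $g$ such that, for all $k$ and $l$,
$$g_k|_{p_k=0}=0,\qquad (g_k-g_l)|_{p_k=p_l}=0 .$$
Put $\sigma(g)=\sum_kg_k$.

**Lemma A.1.** We have $\sigma(\mathcal V)=I$. If $A$ is positively graded with irrelevant ideal $\mathfrak m$ and Hilbert series $H$, then
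$$\operatorname{Hilb}\mathcal V=(H-1)\Delta,\qquad \Delta:=H^n-(H-1)^n .$$

*Proof.* View $F\in R\otimes\mathfrak m$ as a function of an additional point $P$. Then $\mathrm{ev}(F)=(F(p_1),\dots,F(p_n))$ lies in $\mathcal V$, and the elements $\sigma(\mathrm{ev}\,F)$ form the ideal $I$.

Let $K_j\subset R$ consist of the functions vanishing on $p_j=0$ and on $p_j=p_k$ for all $k<j$. If $g\in\mathcal V$ has $g_1=\dots=g_{j-1}=0$, then $g_j\in K_j$. Conversely, substituting $P$ for $p_j$ in $f\in K_j$ gives an $F$ with $\mathrm{ev}(F)=(0,\dots,0,f,\ast,\dots,\ast)$. Thus ev is onto, and $\mathcal V$ has a filtration with quotients $K_1,\dots,K_n$.

Choose a homogeneous basis of $\mathfrak m$. Then $R$ has a basis of products $f_1\cdots f_n$. Each $f_k$ is either $1$ or, for a basis element $b$, the function $b(p_k)-b(p_j)$ if $k<j$ and $b(p_k)$ if $k\geq j$. The kernel of each restriction defining $K_j$ is spanned by the products whose corresponding factor is not $1$. Hence $\operatorname{Hilb}K_j=(H-1)^jH^{n-j}$. Summing over $j$ finishes the proof. ∎

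### A.2 Leading Terms

For the rest of this appendix, let $A=\mathbb C[x,y,z]/(xy-\varepsilon z^2)$ with $\varepsilon\in\{0,1\}$. We also write $x,y,z$ for the weights of the generators. They are independent if $\varepsilon=0$. If $\varepsilon=1$, then $X=X_0$ and $(x,y,z)=(q^2,t^2,qt)$.

Put $\rho^a=x^a$ and $\rho^{-a}=y^a$ for $a\ge0$. The ring $R$ is free over $Z=\mathbb C[z_1,\dots,z_n]$, with basis $\rho^\lambda=\prod_i\rho^{\lambda_i}(p_i)$ for $\lambda\in\mathbb Z^n$. Write $g\in R^n$ as $\sum_\lambda g^\lambda\rho^\lambda$ with $g^\lambda\in Z^n$.

Call a pair $k<l$ *balanced* for $\lambda$ if $\lambda_k-\lambda_l\in\{0,1\}$. Each line $L=\lambda+\mathbb Z(\mathbf e_k-\mathbf e_l)$ has exactly one point for which this pair is balanced. The conditions defining $\mathcal V$ become
$$z_k\mid g_k^\lambda\ \text{ if }\lambda_k=0,\qquad\qquad (z_k-z_l)\ \Big|\ \sum_{\nu\in L}c_\nu\,(g^\nu_k-g^\nu_l)\ \text{ for every line }L.\tag{2}$$
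Here $c_\nu\in\mathbb C[z_k]$ is defined by $\rho^{\nu_k}\rho^{\nu_l}=c_\nu\rho^{\nu_k+\nu_l}$. It equals $1$ when $|\nu_k-\nu_l|\le1$.

Fix a weak composition $\mu=(\mu_1,\dots,\mu_r)$ of $n$. Cut $[n]$ into consecutive blocks of these sizes, and let $b(i)$ be the block containing $i$. Totally order $\mathbb Z^n$ by comparing successively:

1. the sum $\sum\lambda_i^2$;
2. the sum $\sum b(i)\lambda_i$;
3. the $S_\mu$-orbit, in any fixed order;
4. the sum $\sum i\lambda_i$, with remaining ties broken arbitrarily.

Every element has finitely many predecessors, and every $S_\mu$-orbit is an interval. The balanced point of each line is its least point. By (2), if $\lambda$ is the largest index with $g^\lambda\neq0$ for some $g\in\mathcal V$, then $g^\lambda$ belongs to
$$D_\lambda=\{\varphi\in Z^n:\ z_k\mid\varphi_k\text{ if }\lambda_k=0,\quad (z_k-z_l)\mid(\varphi_k-\varphi_l)\text{ for balanced pairs}\}.$$

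**Lemma A.2.** Every $\varphi\in D_\lambda$ equals $g^\lambda$ for some $g\in\mathcal V$ with $g^\nu=0$ for all $\nu>\lambda$.

*Proof.* Call $\lambda_j$ the *level* of $j$. List the indices of levels $0,1,2,\dots$, each level in increasing order. Then list those of levels $-1,-2,\dots$, each level in decreasing order.

If the components of $\varphi\in D_\lambda$ listed before $j$ vanish, then $\varphi_j$ is divisible by $d_j$ pairwise coprime linear forms. For $a=\lambda_j$, this number is
$$d_j=\begin{cases}\#\{k<j:\lambda_k=a\}+\#\{k>j:\lambda_k=a-1\}&a>0,\\ 1+\#\{k<j:\lambda_k=0\}&a=0,\\ \#\{k>j:\lambda_k=a\}+\#\{k<j:\lambda_k=a+1\}&a<0.\end{cases}$$
Therefore, coefficientwise,
$$\operatorname{Hilb}\mathcal V\ \le\ \sum_\lambda \mathrm{wt}(\rho^\lambda)\operatorname{Hilb}D_\lambda\ \le\ \sum_{\lambda,j}\frac{\mathrm{wt}(\rho^\lambda)\,z^{d_j}}{(1-z)^n}.\tag{3}$$

Once $j$ and $\lambda_j$ are fixed, the other coordinates can be summed independently. The terms with $\lambda_j>0$ contribute
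$$\sum_{a\ge1}\frac{x^a}{1-z}\sum_{j=1}^n(H-x^a)^{j-1}(H-x^{a-1})^{n-j}=\frac{x}{(1-x)(1-z)}\sum_{a\ge1}\bigl[(H-x^a)^n-(H-x^{a-1})^n\bigr].$$
The last sum telescopes to $\Delta$. The terms with $\lambda_j<0$ give the same expression with $y$ in place of $x$. Those with $\lambda_j=0$ give $z\Delta/(1-z)$. The total is
$$\frac{1}{1-z}\Bigl(\frac x{1-x}+\frac y{1-y}+z\Bigr)\Delta=(H-1)\Delta .$$
By Lemma A.1, equality holds throughout (3). So the leading coefficients fill out every $D_\lambda$. ∎

Now let $\lambda$ be weakly increasing on each block, and let $S_\lambda$ be its stabilizer in $S_\mu$. Permutations act on tuples by permuting both variables and components.

**Lemma A.3.** For each $\varphi\in D_\lambda^{S_\lambda}$, some element of $I^{S_\mu}$ has coefficient $\sigma(\varphi)$ at $\rho^\lambda$ and has no terms above the orbit $S_\mu\lambda$.

*Proof.* Put $h=\sum_{w\in S_\mu/S_\lambda}w(\varphi\rho^\lambda)$. It satisfies the first condition in (2). It also satisfies the second for every line whose balanced point $\nu$ lies in the orbit:

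- Suppose $k,l$ lie in one block and $\nu_k\ne\nu_l$. The line meets the orbit in $\nu$ and $(k\,l)\nu$. The two terms cancel modulo $z_k-z_l$, because $h$ is invariant under $(k\,l)$.
- Otherwise the line meets the orbit only in $\nu=w\lambda$, and the pair $w^{-1}\{k,l\}$ is balanced for $\lambda$.

Start with $g=0\in\mathcal V$. If the leading index $\nu$ of $h-g$ lies in the orbit, then its coefficient is in $D_\nu$. Lemma A.2 lets us remove that coefficient by changing $g$. After finitely many steps, $h-g$ is supported below the orbit. The average of $\sigma(g)$ over $S_\mu$ is the required element. ∎

### A.3 The Graded Character

Give the index $i$ the *type* $s(i)=r\lambda_i+b(i)$, and let $m_s$ be the number of indices of type $s$. The $S_\mu$-orbits correspond to the sequences $m=(m_s)_{s\in\mathbb Z}$ of nonnegative integers with $\sum_{s\equiv b \bmod r}m_s=\mu_b$. Put $\mathrm{wt}(m)=\mathrm{wt}(\rho^\lambda)$.

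Let $W_s$ be the set of indices with type in $[s-r+1,s-1]$ if $s>r$, and with type in $[s+1,s+r-1]$ if $s\le0$. Square brackets denote $z$-binomials and $z$-multinomials, with ${-1\brack0}=1$.

**Proposition A.4.** For $\varepsilon\in\{0,1\}$, we have $DR_n(X)\cong\mathrm{sgn}\otimes(\mathbb C^n)^{\otimes n}$ and
$$\operatorname{Hilb}DR_n(X)^{S_\mu}=\sum_m\mathrm{wt}(m){m_1+\dots+m_r\brack m_1,\dots,m_r}\prod_{s\notin[r]}{|W_s|+m_s-1\brack m_s}.\tag{4}$$

*Proof.* **Upper bound.** Filter by orbits. By Lemma A.3, the piece indexed by $\lambda$ is a quotient of $Z^{S_\lambda}/\sigma(D_\lambda^{S_\lambda})$.

Since $\lambda$ is weakly increasing on blocks, two indices are balanced exactly when their types differ by less than $r$. Hence the following $n$ polynomials lie in $\sigma(D_\lambda^{S_\lambda})$:
$$\sum_kz_k^e\quad(1\le e\le m_1+\dots+m_r),\qquad\qquad \sum_{k}{}'\,z_k^e\prod_{l\in W_s}(z_k-z_l)\quad(s\notin[r],\ 0\le e<m_s).$$
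The primed sum runs over $s(k)\ge s$ if $s>r$, and over $s(k)\le s$ if $s\le0$. In each case we take $\varphi_k$ to be the $k$-th summand, or $0$ if $k$ is omitted.

If $m_s>0$ and $W_s=\emptyset$ for some $s\notin[r]$, then one of these polynomials is a nonzero constant. Both the piece and its term in (4) vanish.

Otherwise, consider a common zero. We claim that for $s>r$ with $m_s>0$, each coordinate of type at least $s$ equals a coordinate indexed by $W_s$. By descending induction on $s$, any other value must occur in type $s$, so there are at most $m_s$ such values. The $m_s$ equations belonging to $s$ then contradict the invertibility of the Vandermonde matrix, unless there are none. Types $s\le0$ are symmetric.

All coordinates therefore occur at level $0$, so they take at most $m_1+\dots+m_r$ values. The same Vandermonde argument, applied to the power sums, shows that they all vanish.

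Our polynomials are thus a homogeneous system of parameters in the polynomial ring $Z^{S_\lambda}$. That ring has generators of degrees $1,\dots,m_s$ for each $s$. The Hilbert series of the quotient is the product of brackets in (4). This proves "$\le$" in (4).

**Evaluation at $1$.** Consider the integer words $s_1\cdots s_n$ with
$$s_1\le r,\qquad s_n\ge1,\qquad s_{i+1}\le s_i+r-1 .$$
If the largest letter is $s>r$, deleting its copies preserves these conditions. The copies can be reinserted in runs precisely after the letters in $[s-r+1,s-1]$. Smallest letters $s\le0$ behave symmetrically, and every word in $[r]$ is allowed. So the term of $m$ in (4), at $x=y=z=1$, counts the words with multiplicities $m$.

The map $(s_i)\mapsto\{ri-s_i\}$ identifies these words with the $n$-subsets of $[0,rn-1]$. Keeping track of residues modulo $r$, we see that the right side of (4) specializes to $\prod_b\binom n{\mu_b}$.

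**Lower bound.** Let $e,f,h$ be the standard generators of $\mathfrak{sl}_2$, acting irreducibly on $\mathbb C^n$. Let $\omega\in(\mathbb C^n)^{\otimes n}$ be a nonzero alternating tensor. Filter $(\mathbb C^n)^{\otimes n}$ by applying to $\omega$ monomials in the operators $(x_i,y_i,z_i)=(e_i,-f_i,h_i/2)$. Use the degrees $(1,1,1)$ if $\varepsilon=1$ and $(2,2,1)$ if $\varepsilon=0$.

The filtration is exhaustive by irreducibility. The commutation and Casimir relations make the associated graded space a cyclic $R$-module. It is killed by $I$, because $\sum_ib_i\,\omega=\operatorname{tr}(b)\,\omega$ for every $b\in\operatorname{End}(\mathbb C^n)$.

Hence $DR_n(X)$ surjects onto $\mathrm{sgn}\otimes(\mathbb C^n)^{\otimes n}$, whose $S_\mu$-invariants have dimension $\prod_b\binom n{\mu_b}$. The two bounds agree for every $\mu$, including $\mu=(1^n)$. ∎

## Appendix B. Proofs of Theorems 4.3 and 4.4

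A finite family of words $(w^{(a)})$ comes from a path from $0$ to $0$ if and only if two conditions hold:

- equally many steps go from $a$ to $a+1$ as from $a+1$ to $a$;
- each nonempty $w^{(a)}$ with $a\ne0$ ends with a step toward $0$.

Necessity is clear. For sufficiency, start at $0$ and always follow the next unused letter at the current height. By the first condition, the walk can stop only at $0$, after using every step into $0$. By the second, $w^{(\pm1)}$ are then exhausted, hence so are $w^{(\pm2)}$, and so on.

*Proof of Theorem 4.4.* The map $\psi$ preserves both conditions and the rank, and it is an involution. It sends the steps starting at height $a$ to height $-a$, so it exchanges $\mathrm{skip}^+$ and $\mathrm{skip}^-$.

The orders at opposite nonzero heights correspond under $\mathsf U\leftrightarrow\mathsf D$, so their contributions to tie are exchanged. At height $0$, reversing and complementing a word in $\mathsf U,\mathsf D$ preserves its number of inversions. Inversions involving a level step are unchanged. ∎

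*Proof of Theorem 4.3.* Take $\mu=(k,n-k)$ in (4), and put $\alpha_a=m_{2a+1}$ and $\beta_a=m_{2a+2}$. The factors at a level $a>0$ are
$${\beta_{a-1}+\alpha_a-1\brack\alpha_a}{\alpha_a+\beta_a-1\brack\beta_a}.$$
Expand the first factor by the $z$-Vandermonde identity:
$${\beta_{a-1}+\alpha_a-1\brack\alpha_a}=\sum_{e_a}z^{e_a(e_a-1)}{\beta_{a-1}\brack e_a}{\alpha_a-1\brack\alpha_a-e_a}.$$
For $e_a>0$, the factors involving $\alpha_a$ and $\beta_a$ now multiply to
$${\alpha_a+\beta_a-1\brack e_a-1,\ \alpha_a-e_a,\ \beta_a-e_{a+1},\ e_{a+1}} .$$
This counts, by inversions, the words ending in $\mathsf D$ with $e_a$ letters $\mathsf D$, $\alpha_a-e_a$ letters $\mathsf S$, $\beta_a-e_{a+1}$ letters $\mathsf E$, and $e_{a+1}$ letters $\mathsf U$. For $e_a=0$, the product is $1$ when $\alpha_a=\beta_a=e_{a+1}=0$, and is $0$ otherwise.

Negative levels are treated in the same way, with $(\alpha,\mathsf D,\mathsf S)$ and $(\beta,\mathsf U,\mathsf E)$ interchanged. At level $0$ we obtain the multinomial counting all words with
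$$(\#\mathsf D,\#\mathsf S,\#\mathsf E,\#\mathsf U)=(e_{-1},\ \alpha_0-e_{-1},\ \beta_0-e_1,\ e_1).$$
In total, $\#\mathsf D+\#\mathsf S=\sum_a\alpha_a=k$. So (4) equals
$$\sum_{\pi\in\mathsf{NC}^B(n,k)}x^{\mathrm{skip}^+(\pi)}y^{\mathrm{skip}^-(\pi)}z^{\mathrm{tie}(\pi)}.$$

For $\varepsilon=1$, this is the first formula. For $\varepsilon=0$, the part of $DR_n(X)$ of $y$-degree zero is $DR_n(\mathbb C^2)$. Setting $y=0$ and using (1) gives the second formula. ∎

## Appendix C. Arbitrary Kleinian Singularities

We reduce Theorem 4.1 to the cone. We may assume $n\ge2$ and $|\Gamma|>2$.

Let $Q=\mathbb C[u,v]$, $A=Q^\Gamma$ and $G=\Gamma\wr S_n$. Let $G'=\Gamma\wr S_{n-1}$ act on the last $n-1$ factors of $Q^{\otimes n}$. Put $Y=X^n/S_n$, and let $Y^\circ$ be the locus of $n$ distinct nonzero points. Let $N_0,\dots,N_d$ be the irreducible $\Gamma$-modules, with $N_0$ trivial, and put $\delta_i=\dim N_i$.

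### C.1 Results from the Literature

For generic $\theta\in\mathbb Q^{d+1}$, the quiver variety $M_\theta$ parametrizes stable data $(E,u,v,\mathbf i,\mathbf j)$. Here $E\cong\mathbb C[\Gamma]^n$, the operators $u,v$ define an equivariant map $\langle u,v\rangle\otimes E\to E$, the vector $\mathbf i$ and covector $\mathbf j$ are invariant, and $[u,v]+\mathbf{ij}=0$.

Stability is the following condition on submodules $E'$ preserved by $u$ and $v$, where $\dim$ denotes the vector of multiplicities:

- if $0\neq E'\subset\ker\mathbf j$, then $\theta\cdot\dim E'>0$;
- if $\mathbf i\in E'\ne E$, then $\theta\cdot\dim(E/E')<0$.

Let $\mathcal T$ be the tautological bundle with fibre $E$, and put $\mathcal T_i=\operatorname{Hom}_\Gamma(N_i,\mathcal T)$.

**Fact 1** ([21, 22]). The cone $\mathcal F=\{\theta:\ \theta\cdot\delta>0,\ \theta_i>0\text{ for }i\ne0\}$ is divided into finitely many rational polyhedral chambers. For $\theta$ in a chamber:

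- There is a $\mathbb G_m$-equivariant projective symplectic resolution $\varpi:M_\theta\to Y$. It is semismall and is an isomorphism over $Y^\circ$.
- The classes $c_1(\mathcal T_i)$ identify $\operatorname{Pic}(M_\theta)_\mathbb Q$ with $\mathbb Q^{d+1}$. The classes in the closure of the chamber are semiample.
- All these varieties share an open set $\Omega$ whose complement has codimension at least two, and on which $\mathbf i$ generates $E$. In particular $\mathbf j=0$ everywhere.

A *Procesi bundle* is a $\mathbb G_m$-equivariant vector bundle $\mathcal P$ with an isomorphism of graded $\mathbb C[Y]$-algebras $\operatorname{End}\mathcal P\cong Q^{\otimes n}\rtimes G$, such that $\operatorname{Ext}^{>0}(\mathcal P,\mathcal P)=0$ and $\mathcal P^G\cong\mathcal O$.

**Fact 2** ([12, 14]). Each $M_\theta$ has a Procesi bundle with $c_1(\mathcal P^{G'})=c_1(\mathcal T)$.

The next fact records how these bundles are constructed. Let $p\equiv1\pmod{|G|}$ be a sufficiently large prime, and let $M$ be the reduction of $M_\theta$ to $\overline{\mathbb F}_p$. We identify $M$ with its Frobenius twist as a scheme, and put $\widehat M=M\times_Y\operatorname{Spec}\widehat{\mathcal O}_{Y,0}$.

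**Fact 3** ([23, 24] for (a) and (b); [12, 14, 15] for (c)). Quantum Hamiltonian reduction gives Azumaya algebras $\mathcal A_\kappa$ of rank $p^{2n}$ on $M$, for $\kappa\in\mathbb F_p^{d+1}$. Their restrictions to $\Omega$ do not depend on the chamber.

(a) For any $\kappa,\kappa'$ there is a translation bimodule $\mathcal B$, which is a module over $\mathcal A_\kappa\otimes_{\mathcal O}\mathcal A_{\kappa'}^{\mathrm{op}}$. It is the fibre at $1$ of a $\mathbb G_m$-equivariant vector bundle on $M\times\mathbb A^1$, with positive weight on $\mathbb A^1$. The fibre at $0$ is $\mathrm{Fr}_*\mathcal L_0$ for a line bundle $\mathcal L_0$.

(b) For each $\kappa$ there are $\kappa'$ and $\zeta\in\mathbb G_m$ with $\mathcal A_{\kappa'}^{\mathrm{op}}\cong\zeta^*\mathcal A_\kappa$. This comes from the anti-automorphism of a Weyl algebra that multiplies its generators by $\sqrt{-1}$.

(c) There are a Procesi bundle $\mathcal P$ on $M$ as in Fact 2 and a parameter $\kappa$ such that $\mathcal A_\kappa|_{\widehat M}\cong\mathcal End(\mathcal E)$, where $\mathcal E=(\mathcal P\otimes\Sigma)^G$. Here $\Sigma$ is the $p^n$-dimensional simple module of the reduced Weyl algebra. It is a $G$-module, and $\operatorname{End}\Sigma\cong Q^{\otimes n}/(u_i^p,v_i^p)$ as $G$-modules.

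**Fact 4** ([13, 15] for (a); [25, 26] for (b)). Let $c\in\mathbb C[\Gamma]$ be central with trace zero on the regular representation. Put $\mathcal S=(\mathbb C[s]\langle u,v\rangle\rtimes\Gamma)/([u,v]-sc)$.

(a) The pair $(M_\theta,\mathcal P)$ extends to a smooth $\mathbb G_m$-equivariant family over $\operatorname{Spec}\mathbb C[s]$, projective over the spectrum of its ring of functions. The extended bundle has endomorphism algebra $\mathcal S^{\otimes n}\rtimes S_n$, with tensor products over $\mathbb C[s]$.

(b) If $\mathbf e$ is the trivial idempotent of $\Gamma$, then $\widetilde A=\mathbf e\mathcal S\mathbf e$ is a commutative flat graded deformation of $A$. Let $X_c$ be its fibre at $s=1$. The singularities of $X_c$ are Kleinian, with one for each irreducible component of the system of finite roots orthogonal to $(\operatorname{tr}_{N_i}c)_i$, of the same type.

### C.2 Identifying the Procesi Bundle

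For a finitely generated $A^{\otimes k}$-module $N$, let $N^\sharp$ be the reflexive hull of $\varpi^*(N\otimes\mathrm{Sym}^{n-k}A)$. This is an additive functor.

A power sum in the last $n-k$ points is a total power sum minus one in the first $k$ points. Hence $N$ generates $N\otimes\mathrm{Sym}^{n-k}A$ over $\mathbb C[Y]$, and it generates $N^\sharp$ in codimension one. In particular $\mathcal T=Q^\sharp$, since the two agree over $Y^\circ$ and $Q$ generates both in codimension one.

**Lemma C.1.** A Procesi bundle as in Fact 2 or Fact 3(c) is isomorphic to $(Q^{\otimes n})^\sharp$.

*Proof.* We have $H^0(\mathcal P)=\operatorname{Hom}(\mathcal P^G,\mathcal P)=Q^{\otimes n}$. Evaluation gives a $(Q^{\otimes n}\rtimes G)$-linear injection $(Q^{\otimes n})^\sharp\to\mathcal P$, which is bijective over $Y^\circ$.

On $G'$-invariants, its determinant defines an effective exceptional divisor whose class is zero in $\operatorname{Pic}_{\mathbb Q}$. This divisor is zero, because a function invertible on $Y^\circ$ is invertible on $Y$. So the cokernel has no $G'$-invariants.

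Let $\xi$ be a general point of an exceptional divisor. By semismallness, $\varpi(\xi)$ has either exactly one zero point or exactly one double point. The corresponding $G$-orbit in $\mathbb C^{2n}$ therefore contains a point with trivial stabilizer in $G'$. A nonzero $G$-equivariant module supported on this orbit has nonzero $G'$-invariants. So the cokernel vanishes at $\xi$, and reflexivity finishes the proof. ∎

**Lemma C.2.** The slope $\eta_\infty=c_1(\mathcal P)/|G|$ equals $c_1(\mathcal T)/|\Gamma|-c_1(\mathcal T_0)/2$. It lies in $\mathcal F$, and its zeroth coordinate is negative.

*Proof.* For a $G$-module $\tau$, put $\mathcal P_\tau=(\mathcal P\otimes\tau)^G$. A power of $\det\mathcal P_\tau$ is canonically trivial over $Y^\circ$. So $c_1(\mathcal P_\tau)$ is a rational combination of exceptional divisors, with coefficients additive in $\tau$.

By Lemma C.1, each coefficient can be computed étale locally. It depends only on the restriction of $\tau$ to the relevant stabilizer, which is a factor $\Gamma$ or a copy of $S_2$. It vanishes when that restriction is trivial.

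The virtual character
$$\tfrac1{|G|}\mathbb C[G]-\tfrac1{|\Gamma|}\mathbb C[G/G']+\tfrac12\mathbb C[G/(\Gamma\times G')]$$
has the constant value $1-n/2$ on both stabilizers. Its first Chern class therefore vanishes, which is the stated formula.

The coordinates of $\eta_\infty$ are $1/|\Gamma|-1/2<0$ for $i=0$ and $\delta_i/|\Gamma|>0$ for $i\neq0$. Also $\eta_\infty\cdot\delta=1/2$. ∎

### C.3 A Vanishing Theorem

**Theorem C.3.** There is a generic $\theta\in\mathcal F$ with $\theta_0<0$ such that $H^{>0}(M_\theta,\mathcal P\otimes\mathcal P)=0$.

*Proof.* Spread out the finitely many varieties $M_\theta$ and their bundles, and reduce modulo a large prime $p$ as in Fact 3. By Lemma C.1, the reduction of $\mathcal P$ is the bundle of Fact 3(c).

**Choosing the chamber.** Apply Fact 3(c) in any one chamber, and write $\mathcal E=\bigoplus_\tau\mathcal P_\tau^{\oplus m_\tau}$ over the irreducible $\tau$.

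An element $g\ne1$ fixes a subspace of $\mathbb C^{2n}$ of dimension at most $2n-2$. The description of $\operatorname{End}\Sigma$ shows that the Brauer character of $\Sigma$ at $g$ is $O(p^{n-1})$. Hence $m_\tau/p^n\to\dim\tau/|G|$ as $p\to\infty$.

For large $p$, all $m_\tau$ are thus positive, and $\eta=c_1(\mathcal E)/p^n$ is close to $\eta_\infty$. By Lemma C.2, we can choose a generic $\theta\in\mathcal F$ with $\theta_0<0$ whose chamber has $\eta$ in its closure.

We now work in this chamber, where $\eta$ is nef. The isomorphism $\mathcal A_\kappa|_{\widehat M}\cong\mathcal End(\mathcal E)$ still holds, since both sides are vector bundles and they agree on $\Omega$.

**Reducing to a line bundle.** By Fact 3(a) and (b), there is a bundle $\mathcal B$ of rank $p^{2n}$ that is a module over $\mathcal A_\kappa\otimes\zeta^*\mathcal A_\kappa$. Since $\zeta^*\mathcal E\cong\mathcal E$, Morita equivalence gives
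$$\mathcal B|_{\widehat M}\cong\mathcal E\otimes\mathcal E\otimes\mathcal N$$
for a line bundle $\mathcal N$.

Restriction $\operatorname{Pic}M\to\operatorname{Pic}\widehat M$ is an isomorphism. Indeed, both groups are extensions of the character group of $G$ by the free group on the exceptional divisors. So we may regard $\mathcal N$ as an equivariant line bundle on $M$.

Then $\mathcal B\otimes\mathcal N^{-1}$ degenerates to $\mathrm{Fr}_*\mathcal L$, where $\mathcal L=\mathcal L_0\otimes\mathcal N^{-p}$. The canonical bundle is trivial, so $\mathrm{Fr}_*\mathcal O$ is self-dual and $c_1(\mathrm{Fr}_*\mathcal L)=p^{2n-1}c_1(\mathcal L)$ rationally. Comparing determinants gives
$$c_1(\mathcal L)=2p\,\eta .$$
Thus $\mathcal L$ is nef.

**Vanishing.** The coordinate ring of $Y$ is a direct summand of a polynomial ring, so it is strongly $F$-regular. For each nonzero function $f$, the map $\mathcal O\to\mathrm{Fr}^e_*\mathcal O$ sending $1$ to $f$ therefore splits on $Y$ for some $e$. Such a splitting is a section of a power of the trivial canonical bundle, so it extends to $M$.

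Choose an effective ample divisor $D$ and a function $f$ with $\operatorname{div}f\ge D$. Then $\mathcal L$ is a summand of $\mathrm{Fr}^e_*(\mathcal L^{p^e}(D))$, and $\mathcal L^{p^e}(D)$ is ample. Further splitting and Serre vanishing give $H^{>0}(\mathcal L)=0$.

By the graded Nakayama lemma, $H^{>0}(\mathcal B\otimes\mathcal N^{-1})=0$. Hence $H^{>0}(\widehat M,\mathcal E\otimes\mathcal E)=0$. Every $\mathcal P_\tau$ occurs in $\mathcal E$, and completion is faithful on finitely generated graded modules. Therefore $H^{>0}(M,\mathcal P\otimes\mathcal P)=0$. Semicontinuity in each graded degree gives the result over $\mathbb C$. ∎

### C.4 Resolving the Coinvariant Ring

Fix $\theta$ as in Theorem C.3. Put $\mathcal R=\mathcal P^{\Gamma^n}=R^\sharp$, so that $H^0(\mathcal R)=R$.

Taking $\Gamma$-invariants in the Koszul complex of $(u,v)$ gives an exact sequence
$$0\to A\to A_1\to\mathfrak m\to0,\qquad A_1=(Q\otimes\langle u,v\rangle)^\Gamma .$$
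Let $C$ be the complex $[A\to A_1]$ in degrees $-1$ and $0$.

On a fibre, the kernel of $A^\sharp\to A_1^\sharp$ consists of the invariant vectors of $E$ killed by $u$ and $v$. Since $\mathbf j=0$ and $\theta_0<0$, stability forces this kernel to vanish. The cokernel is therefore a vector bundle $\mathcal K$ of rank $n$. It equals $\mathfrak m^\sharp$, because the natural map $\mathcal K\to\mathfrak m^\sharp$ is generically bijective and is onto in codimension one.

**Lemma C.4.** We have $H^{>0}(\mathcal R\otimes\Lambda^k\mathcal K)=0$ for $0\le k\le n$.

*Proof.* For $A$-modules $L_1,\dots,L_k$, multiplication defines a surjection
$$\bigotimes\nolimits_{\mathbb C[Y]}\bigl(L_i\otimes\mathrm{Sym}^{n-1}A\bigr)\longrightarrow L_1\otimes\dots\otimes L_k\otimes\mathrm{Sym}^{n-k}A,$$
in which the distinguished point of the $i$-th factor becomes $p_i$. It is natural in the $L_i$ and compatible with permutations. We obtain $S_k$-equivariant maps of complexes
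$$(C^\sharp)^{\otimes k}\longrightarrow(C^{\otimes k})^\sharp\longrightarrow(\mathfrak m^{\otimes k})^\sharp .$$

The first complex resolves $\mathcal K^{\otimes k}$. On sign components, the induced map $\mathcal K^{\otimes k}\to(\mathfrak m^{\otimes k})^\sharp$ is a map between reflexive sheaves of rank $\binom nk$ that is onto in codimension one. It is therefore an isomorphism.

Thus $\Lambda^k\mathcal K$ is a direct summand of $(C^{\otimes k})^\sharp$ in the derived category. This complex lies in degrees $\le0$, and its terms are summands of direct sums of copies of $\mathcal P$. By Theorem C.3, its tensor product with $\mathcal R$ has no hypercohomology in positive degrees. ∎

Summing over the $n$ points defines a map $\mathrm{tr}:\mathcal K\to\mathcal O$, which sends $b\in\mathfrak m$ to $\sum_ib(p_i)$.

**Proposition C.5.** The Koszul complex $H^0(\mathcal R\otimes\Lambda^\bullet\mathcal K)$ associated with tr is a resolution of $DR_n(X)$.

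*Proof.* The zero scheme of tr is supported in $\varpi^{-1}(0)$, which has codimension at least $n$ by semismallness. So $\mathcal R\otimes\Lambda^\bullet\mathcal K$ resolves a sheaf. By Lemma C.4, its complex of global sections is exact in negative degrees.

It remains to show that the image of $H^0(\mathcal R\otimes\mathcal K)\to R$ is $I$. The image contains $I$, because it contains all multiples of the power sums.

Conversely, a section restricts over $Y^\circ$ to a tuple of functions $(g_1,\dots,g_n)$. These lie in $R$ by normality, and the image of the section is $\sigma(g)$.

Let $\xi$ be a point where $R$ generates $\mathcal R$ and $\mathfrak m$ generates $\mathcal K$. Near $\xi$, the section has the form $\sum_af_a\,r_a\otimes b_a$, with $f_a$ regular, $r_a\in R$ and $b_a\in\mathfrak m$. The map $X^n\to Y$ is open, so by continuity
$$g_k(\mathbf p)=\sum_af_a(\xi)\,r_a(\mathbf p)\,b_a(p_k)$$
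for every $\mathbf p\in X^n$ over $\varpi(\xi)$. Thus $g_k(\mathbf p)=0$ if $p_k=0$, and $g_k(\mathbf p)=g_l(\mathbf p)$ if $p_k=p_l$.

Each of the loci $p_k=0$ and $p_k=p_l$ maps onto the image of an exceptional divisor. The points $\xi$ considered are dense in every divisor. So these identities hold on the entire loci, and $g\in\mathcal V$. Lemma A.1 gives $\sigma(g)\in I$. ∎

### C.5 Proof of Theorem 4.1

In Fact 4, choose $c$ to act by zero on $N_0$ and to be otherwise generic. The only finite roots orthogonal to its parameter are the highest root and its negative. So $X_c$ has a single singular point, analytically isomorphic to the vertex of $X_0$.

We extend the Koszul complex over the family. The first copy of $\mathcal S$ acts on $\mathcal T=\mathcal P^{G'}$ and defines maps
$$\mathcal T^\Gamma\longrightarrow(\mathcal T\otimes\langle u,v\rangle)^\Gamma\longrightarrow\mathcal T^\Gamma .$$
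Their composite is $\pm sc$, which vanishes on $\mathcal T^\Gamma$. The first map is injective on all fibres, because this is an open $\mathbb G_m$-invariant condition that holds at $s=0$. Its cokernel extends $\mathcal K$. The second map, followed by averaging into $\mathcal P^G=\mathcal O$, extends tr up to a nonzero scalar.

Let $K_\bullet=H^0(\mathcal R\otimes\Lambda^\bullet\mathcal K)$, computed on the family. By Lemma C.4 and the graded Nakayama lemma, $K_\bullet/sK_\bullet$ is the complex of Proposition C.5. The terms of $K_\bullet$ are flat over $\mathbb C[s]$, and $H_1(K_\bullet/sK_\bullet)=0$. Hence $s$ is a nonzerodivisor on the graded module $H_0(K_\bullet)$. This module is therefore free over $\mathbb C[s]$, and its fibre $V$ at $s=1$ is isomorphic to $DR_n(X)$ as an $S_n$-module.

By Fact 4, $K_0=\widetilde A^{\otimes n}$. So $V$ is a quotient of $\mathbb C[X_c^n]$ as an equivariant module over $\mathbb C[X_c^n]^{S_n}$. Since $V^{S_n}$ is one-dimensional, the image of $H^0(\mathcal K)$ under tr is a maximal ideal $\mathfrak n$ of this invariant ring. It annihilates $V$. Thus $V$ is a quotient of $\mathbb C[X_c^n]/(\mathfrak n)$.

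The ideal $\mathfrak n$ corresponds to a cycle of $n$ points on $X_c$. The module $\mathbb C[X_c^n]/(\mathfrak n)$ depends only on the multiplicities of this cycle and on the completed local rings at its points. The same data occur for a cycle on $X_0$, and that cycle contracts to $n$ times the vertex. Semicontinuity gives
$$DR_n(X)\ \le\ \mathbb C[X_c^n]/(\mathfrak n)\ \le\ DR_n(X_0),$$
where $\le$ compares the multiplicities of all irreducible $S_n$-modules.

Conversely, $DR_n(X_0)$ is the fibre of $\widetilde A^{\otimes n}$ at $n$ times the singular point of $X_c$. The $\mathbb G_m$-action contracts this cycle to the origin at $s=0$, so $DR_n(X_0)\le DR_n(X)$.

Hence $DR_n(X)\cong DR_n(X_0)$, and Proposition A.4 completes the proof. ∎
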